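\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\one}{\mathbf{1}}

\title{Coexistence in two player games:\\ zero-sum parts, permanence, and global stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetric two player game is the sum of a zero-sum game and an anti-zero-sum game, and the latter is determined by the numbers $h_{ij}=a_{ij}+a_{ji}-a_{ii}-a_{jj}$. We fix these numbers and ask whether a zero-sum part, of unrestricted size, can make all strategies coexist under the replicator dynamics. (a) Some choice is permanent with a prescribed interior equilibrium $p$ if and only if $\sum_{i<j}h_{ij}p_ip_j>0$. In particular, an anti-zero-sum game can be made permanent by adding \emph{Rock-Paper-Scissors} games exactly when its trace is negative. (b) Some choice has a globally stable interior equilibrium, not prescribed in advance, if and only if at least one $h_{ij}$ is positive. (c) The inequality in (a) also decides whether $p$ itself can be made globally stable in three cases: games with three strategies, games with exactly one positive $h_{ij}$, and, for uniform $p$ and with probability tending to one, large games with i.i.d.\ Gaussian off-diagonal payoffs and a constant diagonal.
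\end{abstract}

\section{Introduction}

A basic question about an evolutionary game is whether all of its strategies survive. The replicator dynamics is \emph{permanent} if there is a $\delta>0$ such that every interior solution satisfies $\liminf_{t\to\infty}x_i(t)>\delta$ for all $i$. A stronger property is the existence of a \emph{globally stable} interior equilibrium, that is, a Lyapunov stable equilibrium which attracts every interior solution. An interior equilibrium of a strictly stable game has this property \citep{HS98,HSa09}. In such a game, however, every two-strategy subgame has the payoff structure of the Hawk-Dove game, up to a zero-sum game.

\citet{HR11} split a symmetric game into an anti-zero-sum part and a zero-sum part. The zero-sum part consists of Rock-Paper-Scissors games, which span the anti-potential games, and of games that are both potential and zero-sum. Whether a game is stable depends only on its anti-zero-sum part. The dynamics depends on both parts: following \citet{Z80}, they use a Rock-Paper-Scissors game to turn an interior saddle into a local attractor. On its own, a zero-sum part with an interior equilibrium generates a conservative motion; see also \citet{LMP24} for games with several populations. It is natural to ask how much this neutral motion can achieve globally. \emph{Which anti-zero-sum parts are compatible with coexistence?} Ecologists ask the same question when they compare intransitive competition with pairwise niche differences \citep{BMA16,G17}.

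We answer it for any number $n\ge2$ of strategies. Put
\begin{equation}\label{eq:h}
h_{ij}=a_{ij}+a_{ji}-a_{ii}-a_{jj},\qquad H(x)=\sum_{i<j}h_{ij}x_ix_j ,
\end{equation}
and call $\{i,j\}$ a \emph{Hawk-Dove pair} if $h_{ij}>0$. We keep the $h_{ij}$ fixed and choose the zero-sum part freely, with no bound on its size.

\medskip\noindent\textbf{Permanence:} The game can be made permanent, with a given interior point $p$ as its equilibrium, if and only if $H(p)>0$ (Theorem \ref{thm:perm}). For an anti-zero-sum game and Rock-Paper-Scissors perturbations, the condition is that the trace be negative. Thus the \emph{sum} of the eigenvalues decides the question, whereas strict stability restricts each of them.

\smallskip\noindent\textbf{Global stability:} The game can be given a globally stable interior equilibrium if and only if it has a Hawk-Dove pair (Theorem \ref{thm:pair}). One such pair suffices, however weak it is and however strongly all other pairs favor coordination. Here the equilibrium is not prescribed, and some strategies may be rare in it.

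\smallskip\noindent\textbf{Prescribed equilibria:} With three strategies, or with exactly one Hawk-Dove pair, $p$ itself can be made globally stable if and only if $H(p)>0$ (Corollary \ref{cor:exact}). The same holds for the uniform state, with probability tending to one as $n\to\infty$, when the off-diagonal payoffs are i.i.d.\ Gaussian and the diagonal is constant (Theorem \ref{thm:random}). We do not know whether it holds in every game.

\medskip
The necessity of $H(p)>0$ is the trace condition of \citet{AH85}; our contribution is its sufficiency. The closest converse known to us is linear and hence local: a matrix with negative trace can be made Hurwitz by adding an antisymmetric matrix \citep{CDI07}. This does not exclude other attractors, as Zeeman games show. For permanence we verify the criterion of \citet{J87}, which involves the rest points on all faces of the simplex. The main step is to construct zero-sum games whose boundary rest points all lie near fewer than $2n$ prescribed points. Other tools are credited where they are used.

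Section 2 treats permanence and Section 3 treats global stability. A probabilistic lemma is proved in the Appendix.

\section{Zero-Sum Parts and Permanence}

\subsection{Variants of a game}

Let $\Delta$ be the unit simplex in $\mathbb{R}^n$, with vertices $e_i$ and tangent space $T\Delta=\{\xi:\sum_i\xi_i=0\}$. The replicator dynamics of an $n\times n$ matrix $A$ is
\begin{equation}\label{eq:rep}
\dot x_i=x_i\big((Ax)_i-x\cdot Ax\big).
\end{equation}
It is unchanged when a passive game $\one c^T$ is added to $A$. We call $B$ a \emph{variant} of $A$ if $B-A$ is antisymmetric. For an interior point $p$, we call $B$ a \emph{variant at $p$} if, in addition, $Bp$ is a multiple of $\one$, so that $p$ is an equilibrium of $B$.

The numbers $h_{ij}$ are the scalar products of $A$ with the basis games $K^{(ij)}$ of \citet{HR11}. They determine the anti-zero-sum part of $A$ and are shared by all variants. Suppose that $A$ is itself anti-zero-sum, that is, $A=A^T$ and $A\one=0$. Then its variants at $\frac1n\one$ are the games $A+N$ with $N^T=-N$ and $N\one=0$. These $N$ are the anti-potential games, and
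\begin{equation}\label{eq:trace}
H(\tfrac1n\one)=-\tfrac1n\operatorname{tr}A .
\end{equation}

For a general $A$, subtracting a passive game makes the diagonal zero, and then $x\cdot Ax=H(x)$ for all $x\in\mathbb{R}^n$. Adding the antisymmetric matrix $\one c^T-c\one^T$ with $c=Ap$ makes $p$ an equilibrium. So, whenever $p$ is given, we may assume that
\begin{equation}\label{eq:norm}
a_{ii}=0,\qquad x\cdot Ax=H(x),\qquad Ap=H(p)\one .
\end{equation}
The variants at $p$ are then the games $A+N$ with $N^T=-N$ and $Np=0$.

We use two classical results; see \citet[Sections 13.5 and 13.6]{HS98}.
\begin{enumerate}
\item[(P1)] A permanent game $B$ with zero diagonal has a unique interior rest point $p$, and $p\cdot Bp>0$ \citep{AH85}.
\item[(P2)] If some interior $\pi\in\Delta$ satisfies $\pi\cdot Bx>x\cdot Bx$ at every rest point $x$ on the boundary of $\Delta$, then $B$ is permanent \citep{J87}.
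\end{enumerate}

\subsection{Zero-sum games with controlled rest points}

The mean payoff $H$ is the same in all variants, but the positions of the rest points are not. Our plan is to move every boundary rest point into the region where $H<H(p)$. This region contains the vertices when $H(p)>0$, and it also contains a chain of restrictions of $p$. Write
\[
p^k=\frac{(p_1,\dots,p_k,0,\dots,0)}{p_1+\dots+p_k},\qquad
\Sigma(p)=\{e_1,\dots,e_n\}\cup\{p^1,\dots,p^{n-1}\}.
\]

\begin{lemma}\label{lem:chain}
If $p$ is interior and $H(p)>0$, the strategies can be numbered so that $H<H(p)$ on $\Sigma(p)$.
\end{lemma}

\begin{proof}
For a set $I$ of strategies let
\[
F(I)=\sum_{i<j,\ i,j\in I}h_{ij}p_ip_j-H(p)\Big(\sum_{i\in I}p_i\Big)^2 .
\]
Then $F$ vanishes on the full set, and
\[
\sum_{i\in I}F(I\setminus\{i\})=(|I|-2)F(I)-H(p)\sum_{i\in I}p_i^2 .
\]
Hence if $|I|\ge2$ and $F(I)\le0$, some $i\in I$ has $F(I\setminus\{i\})<0$. Delete strategies one at a time in this way, and number them $n,n-1,\dots$ in the order of deletion. Then $H(p^k)<H(p)$ for $k<n$. Finally, $H(e_i)=0$.
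\end{proof}

For an antisymmetric matrix $N$, let $N_\sigma$ denote its principal submatrix on the set $\sigma$. Since $x\cdot Nx=0$, a point $x\in\Delta$ with support $\sigma$ is a rest point of $N$ if and only if $N_\sigma x_\sigma=0$. Call $N$ \emph{regular} if $N_\sigma$ is invertible whenever $|\sigma|$ is even.

If $N$ is regular and $|\sigma|$ is odd, the kernel of $N_\sigma$ is spanned by one vector $y^\sigma$, and no coordinate of $y^\sigma$ in $\sigma$ vanishes. Indeed, a kernel vector vanishing at $i$ would be a kernel vector of $N_{\sigma\setminus\{i\}}$. We extend $y^\sigma$ by zeros. In particular $N$ has finitely many rest points. If moreover $Np=0$ for an interior $p$, then no $y^\sigma$ with proper support is proportional to $p$. So there is a vector $\psi$ with
\begin{equation}\label{eq:psi}
\psi\cdot p=0,\qquad \psi\cdot y^\sigma\ne0\quad\text{for every proper subset $\sigma$ of odd size.}
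\end{equation}

\begin{proposition}[Controlled rest points]\label{prop:skeleton}
Let $n$ be odd, let $p$ be interior, and let $\delta>0$. There is a regular antisymmetric matrix $N$ with $Np=0$ whose boundary rest points all lie within $\delta$ of $\Sigma(p)$.
\end{proposition}

\begin{proof}
For $n=1$ take $N=0$. Let $n=m+2$, write $a=m+1$ and $b=m+2$, and put $s=p_1+\dots+p_m$. Let $N'$ be the $m\times m$ matrix given by induction for $p^m$ and $\delta/2$. Let $y^\sigma$ be its kernel vectors and let $\psi$ satisfy (\ref{eq:psi}) for $N'$ and $p^m$. Set
\[
u=\frac{p_b}{s}\one+t\psi,\qquad v=-\frac{p_a}{s}\one+t\psi ,
\]
and fix $t$ so large that
\begin{equation}\label{eq:sign}
(u\cdot y^\sigma)(v\cdot y^\sigma)>0\quad\text{for all $\sigma\subsetneq\{1,\dots,m\}$ of odd size.}
\end{equation}
In contrast, $u\cdot p^m=p_b/s$ and $v\cdot p^m=-p_a/s$ have opposite signs. Consider
\[
N_\varepsilon=\begin{pmatrix}N'&\varepsilon u&\varepsilon v\\ -\varepsilon u^T&0&\varepsilon\\ -\varepsilon v^T&-\varepsilon&0\end{pmatrix}.
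\]
The two new strategies form a Rock-Paper-Scissors cycle with $p^m$, and with no other rest point of $N'$.

We first check that $N_\varepsilon$ is regular for small $\varepsilon>0$. Let $\sigma\subset\{1,\dots,m\}$. If $|\sigma|$ is even, then $N'_\sigma$ is invertible. So is the submatrix on $\sigma\cup\{a,b\}$, because the Schur complement of $N'_\sigma$ is an antisymmetric $2\times2$ matrix with off-diagonal entry $\varepsilon+O(\varepsilon^2)$. If $|\sigma|$ is odd, let $(y,x_a)$ be a kernel vector of the submatrix on $\sigma\cup\{a\}$. Multiplying $N'_\sigma y+\varepsilon x_au_\sigma=0$ by $y^\sigma$ gives $x_a=0$, since $u\cdot y^\sigma\ne0$. Then $y$ is a multiple of $y^\sigma$ with $u\cdot y=0$, so $y=0$. The set $\sigma\cup\{b\}$ is treated in the same way.

Next take boundary rest points of $N_\varepsilon$ with a fixed support $\tau$ which converge to $(y,x_a,x_b)\in\Delta$ along a sequence $\varepsilon\to0$. Put $\sigma=\tau\setminus\{a,b\}$, so that $N'_\sigma y_\sigma=0$. By regularity $|\tau|$ is odd. There are three cases.
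\begin{itemize}
\item If $\tau=\sigma$, the limit is a rest point of $N'$. It equals $p^m$ or lies within $\delta/2$ of $\Sigma(p^m)$.
\item If $\tau$ contains exactly one of $a,b$, then $|\sigma|$ is even. Thus $y=0$ and the limit is $e_a$ or $e_b$.
\item If $\tau$ contains both, then $\sigma$ is a proper subset of $\{1,\dots,m\}$ of odd size. The last two rows give
\begin{equation}\label{eq:rows}
x_b=u\cdot y,\qquad x_a=-v\cdot y .
\end{equation}
So $y$ is a nonzero multiple of $y^\sigma$, and $x_ax_b<0$ by (\ref{eq:sign}). This is impossible.
\end{itemize}
Hence for small $\varepsilon$ all boundary rest points lie within $3\delta/4$ of $\Sigma(p)$.

Any limit of unit kernel vectors of $N_\varepsilon$ satisfies $N'y=0$ and (\ref{eq:rows}), so it is proportional to $p$. Thus $N_\varepsilon$ has an interior rest point $\tilde p$ which tends to $p$. Let $C=\operatorname{diag}(\tilde p_i/p_i)$ and $N=CN_\varepsilon C$. Then $N$ is regular and $Np=0$. Its rest points are the normalized images under $C^{-1}$ of those of $N_\varepsilon$. Since $C\to I$, this $N$ has the required properties for small $\varepsilon$.
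\end{proof}

\subsection{Characterization of permanence}

\begin{theorem}[Permanence]\label{thm:perm}
Let $A$ be any game and $p$ any interior point. Then $A$ has a permanent variant at $p$ if and only if $H(p)>0$.
\end{theorem}

\begin{proof}
Assume (\ref{eq:norm}). Necessity is (P1). Suppose that $\gamma:=H(p)>0$. Number the strategies as in Lemma \ref{lem:chain}, and choose $\delta$ so that $H<\gamma$ at all points within $\delta$ of $\Sigma(p)$. We will find a variant $B$ at $p$ such that
\begin{enumerate}
\item[(i)] $H(x)<\gamma$ at every boundary rest point $x$ of $B$;
\item[(ii)] $\pi^TB=\gamma\one^T$ for some interior $\pi\in\Delta$.
\end{enumerate}
Then $\pi\cdot Bx-x\cdot Bx=\gamma-H(x)>0$ at the boundary rest points, and (P2) applies. Every variant at $p$ satisfies $(B-\gamma\one\one^T)p=0$, so there is always a unit vector $\pi$ with
\begin{equation}\label{eq:left}
\pi^T(B-\gamma\one\one^T)=0 .
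\end{equation}
For (ii) it suffices to show that its coordinates have one strict sign.

\emph{Odd $n$.} Take $N$ from Proposition \ref{prop:skeleton} and let $B=A+\eta N$. At a rest point of $B$, each strategy in the support earns $H(x)$, which is bounded independently of $\eta$. So as $\eta\to\infty$, every limit of boundary rest points of $B$ is a boundary rest point of $N$. This gives (i) for large $\eta$. Every limit of solutions of (\ref{eq:left}) lies in $\ker N=\mathbb{R}p$, which gives (ii).

\emph{Even $n$.} Let $q=p^{n-1}$. Apply Proposition \ref{prop:skeleton} to $q$ on the first $n-1$ strategies, take $\psi$ as in (\ref{eq:psi}), and extend $N$ and $\psi$ by zeros. Define
\[
g=e_n-\frac{p_n}{1-p_n}(\one-e_n),\qquad M=\psi g^T-g\psi^T,\qquad B=A+tM+\eta N .
\]
We have $Mp=Np=0$ and $Me_n=\psi$. Fix $t$ such that $t|\psi\cdot y|>2\max_{i,j}|a_{ij}|$ for each boundary rest point $y$ of the $(n-1)$-strategy game $N$.

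Let $x$ be a limit, as $\eta\to\infty$, of boundary rest points of $B$ with a fixed support $\tau$, and put $\sigma=\tau\setminus\{n\}$. If $x\ne e_n$, then $x=(1-x_n)y+x_ne_n$, where $y\in\Delta$ is supported in $\sigma$ and $N_\sigma y_\sigma=0$. Suppose that $0<x_n<1$. Then $n\in\tau$, so $\sigma\ne\{1,\dots,n-1\}$. Along the sequence, $y$ and $e_n$ earn the same payoff, and $\eta N$ contributes to neither payoff. In the limit,
\[
0=(y-e_n)\cdot(A+tM)x=(y-e_n)\cdot Ax+t\,\psi\cdot y ,
\]
which contradicts the choice of $t$. So $x$ is $e_n$ or a rest point of the $(n-1)$-strategy game $N$. In both cases $x$ lies within $\delta$ of $\Sigma(p)$, and (i) follows for large $\eta$.

Every limit of solutions of (\ref{eq:left}) lies in $\ker N$, so it has the form $\alpha q+\beta e_n$. The last column of (\ref{eq:left}) does not involve $\eta$, and it gives
\[
\alpha\,(q\cdot Ae_n-\gamma)=\beta\gamma .
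\]
Now $\gamma=q\cdot Ap=(1-p_n)H(q)+p_n\,q\cdot Ae_n$ and $H(q)<\gamma$, so $q\cdot Ae_n>\gamma$. Hence $\alpha\beta>0$, and (ii) follows for large $\eta$.
\end{proof}

The inequalities in (P2) are strict, and limits of boundary rest points of nearby games are boundary rest points. So all games close to the variant just constructed are permanent as well. From (\ref{eq:trace}) we obtain

\begin{corollary}[Rock-Paper-Scissors and permanence]
An anti-zero-sum game can be made permanent by adding a linear combination of Rock-Paper-Scissors games if and only if its trace is negative.
\end{corollary}

\section{Zero-Sum Parts and Global Stability}

\subsection{Lyapunov functions}

We begin with an example. Consider
\[
A+\eta N=\underbrace{\begin{pmatrix}-2&-1&3\\-1&2&-1\\3&-1&-2\end{pmatrix}}_{\text{anti-zero-sum part}}
+\;\eta\underbrace{\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}}_{\text{anti-potential part}} .
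\]
Here $h_{12}=h_{23}=-2$ and $h_{13}=10$, so the game is not stable for any $\eta$. For $\eta=0$, strategy 2 is a strict equilibrium and the barycenter is a saddle. With $z=(-4,0,4)$, however,
\[
H(\xi)-\sum_iz_i\xi_i(N\xi)_i=2\sum_{i<j}\xi_i\xi_j=-|\xi|^2\qquad(\xi\in T\Delta).
\]
The next lemma shows that such an identity makes the barycenter globally stable for large $\eta$. It uses a weighted Lyapunov function of Volterra's type \citep{Goh77}, with weights close to one.

\begin{lemma}\label{lem:lyap}
Let $p$ be an interior equilibrium of $A$, let $N^T=-N$ with $Np=0$, and let $z\in\mathbb{R}^n$. If
\[
Q(\xi)=H(\xi)-\sum_iz_i\xi_i(N\xi)_i
\]
is negative definite on $T\Delta$, then $p$ is globally stable for $A+\eta N$ for all large $\eta$.
\end{lemma}

\begin{proof}
Assume (\ref{eq:norm}). Put $\xi=x-p$ and $\varphi_i=x_i-p_i-p_i\log(x_i/p_i)\ge0$. Along the dynamics of $A+\eta N$,
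\[
\dot\varphi_i=\xi_i\big(\eta(N\xi)_i+(A\xi)_i-x\cdot A\xi\big),\qquad\text{so}\qquad\sum_i\dot\varphi_i=H(\xi).
\]
For $\eta>\max_i|z_i|$, the function $V=\sum_i(1-z_i/\eta)\varphi_i$ is positive except at $p$ and tends to infinity at the boundary. Moreover $\dot V=Q(\xi)+O(|\xi|^2/\eta)$, uniformly in the interior of $\Delta$. So $V$ is a strict Lyapunov function when $\eta$ is large.
\end{proof}

\subsection{A single Hawk-Dove pair}

For a given $z$, the matrix $N$ can be used to cancel all off-diagonal terms of $H$ in a suitable basis. A similar device appears for linear systems in \citet{LNP13}, where any orthonormal basis is available. Here the basis is dictated by $p$ and $z$. For positive $p_i$ and distinct $z_i$, define
\[
\xi(\lambda)=\Big(\frac{p_i}{z_i-\lambda}\Big)_{i=1}^n,\qquad R(\lambda)=\sum_i\frac{p_i}{z_i-\lambda}.
\]
The function $R$ has exactly $n-1$ zeros $\lambda_1,\dots,\lambda_{n-1}$. They are simple, and one lies between each two consecutive $z_i$.

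\begin{proposition}\label{prop:basis}
If $p$ is interior and $H(\xi(\lambda_k))<0$ for all $k$, then $p$ is globally stable for some variant of $A$.
\end{proposition}

\begin{proof}
Assume (\ref{eq:norm}). The vectors $\xi^k=\xi(\lambda_k)$ lie in $T\Delta$. They form a basis of it, because for $k\ne l$,
\[
\sum_i\frac{\xi^k_i\xi^l_i}{p_i}=\frac{R(\lambda_k)-R(\lambda_l)}{\lambda_k-\lambda_l}=0 .
\]
Let $s_{kl}=\frac12\xi^k\cdot(A+A^T)\xi^l$. Define an antisymmetric $N$ by $Np=0$ and
\[
\xi^k\cdot N\xi^l=\frac{2s_{kl}}{\lambda_k-\lambda_l}\qquad(k\ne l).
\]
We have $z_i\xi^k_i=\lambda_k\xi^k_i+p_i$. So for $\xi=\sum_kc_k\xi^k$,
\[
\sum_iz_i\xi_i(N\xi)_i=\sum_{k\ne l}c_kc_l\frac{2\lambda_ks_{kl}}{\lambda_k-\lambda_l}=\sum_{k\ne l}c_kc_ls_{kl}.
\]
Therefore $Q(\xi)=\sum_kc_k^2H(\xi^k)$, and Lemma \ref{lem:lyap} applies.
\end{proof}

This gives the following classification. Parts (2) and (3) rest on the usual volume argument and are included for completeness.

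\begin{theorem}[Global stability]\label{thm:pair}
Let $A$ be any game.\\
(1) If some $h_{ij}>0$, then some variant of $A$ has a globally stable interior equilibrium.\\
(2) If all $h_{ij}=0$, then no variant has an asymptotically stable interior equilibrium.\\
(3) If all $h_{ij}\le0$ and some $h_{ij}<0$, then in every variant almost every interior solution converges to the boundary of $\Delta$.
\end{theorem}

\begin{proof}
(1) Say $h_{12}>0$. We construct $p$ and $z$ as in Proposition \ref{prop:basis} for the first $m$ strategies, by induction on $m$. The hypothesis is unaffected by rescaling $p$, so we normalize only at the end. For $m=2$ any choice works, since $H(c,-c)=-h_{12}c^2$.

Suppose that $p$ and $z$ have been found for $m$ strategies. Consider
\[
G(\lambda)=H\big(\xi(\lambda)-R(\lambda)e_{m+1}\big).
\]
This function is continuous away from the $z_i$ and negative at $\lambda_1,\dots,\lambda_{m-1}$. Choose $z_{m+1}$ close to $\lambda_1$, different from all $\lambda_k$ and $z_i$, with $G(z_{m+1})<0$. Let $p_{m+1}=\varepsilon$. The $m$ new zeros solve
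\[
(z_{m+1}-\lambda)R(\lambda)+\varepsilon=0 .
\]
As $\varepsilon\to0$ they converge to the simple zeros $\lambda_1,\dots,\lambda_{m-1},z_{m+1}$ of the first term. At a new zero $\lambda$ the new vector is exactly $\xi(\lambda)-R(\lambda)e_{m+1}$. So $H$ is negative on all $m$ new vectors when $\varepsilon$ is small.

(2) In the coordinates $y_i=\log(x_i/x_n)$, the dynamics is $\dot y_i=(Ax)_i-(Ax)_n$. Its divergence is $\sum_ia_{ii}x_i-x\cdot Ax=-H(x)$, in every variant. If $H=0$, the flow preserves volume, which rules out asymptotic stability.

(3) Now the divergence is positive. Let $K$ be a compact set in the $y$ coordinates. The first return map to $K$ of the time-one map is injective and expands volume by at least a factor $\rho>1$. So the points of $K$ that return $k$ times have volume at most $\rho^{-k}\operatorname{vol}(K)$. Hence almost every orbit of the time-one map visits $K$ only finitely often. The claim follows by exhausting the space with compact sets, since $\dot y$ is bounded.
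\end{proof}

The theorem has a direct ecological reading. In the competition model $\dot y_i=y_i(1-\sum_jc_{ij}y_j)$ with $c_{ij}>0$, the frequencies follow (\ref{eq:rep}) with $A=-(c_{ij})$, up to a change of time. Here $h_{ij}=c_{ii}+c_{jj}-c_{ij}-c_{ji}$ compares competition within and between two species. Any variant can be written in this form after subtracting a constant from all payoffs. So a table $(h_{ij})$ is compatible with globally stable coexistence of all species exactly when it has a positive entry.

\subsection{Prescribed equilibria}

When $p$ is prescribed, we find $z$ from a variational problem. For a symmetric array $w$ and a set $I$, write $w(I)=\sum_{i<j,\ i,j\in I}w_{ij}$. A \emph{proper interval} is a set of consecutive strategies with at least $2$ and at most $n-1$ elements.

\begin{proposition}[Interval criterion]\label{prop:interval}
Let $p$ be interior, let the form $\sum_{i<j}d_{ij}\xi_i\xi_j$ be negative definite on $T\Delta$, and put $w_{ij}=p_ip_j(h_{ij}-d_{ij})$. Suppose that $\sum_{i<j}w_{ij}=0$ and that, for some numbering of the strategies, $w(I)$ has the same strict sign on all proper intervals. Then $p$ is globally stable for some variant of $A$.
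\end{proposition}

\begin{proof}
On the set $z_1<\dots<z_n$ consider
\[
\Phi(z)=\sum_{i<j}w_{ij}\log(z_j-z_i).
\]
This function is invariant under translations and dilations. Normalize the gaps $g_k=z_{k+1}-z_k$ by $\max_kg_k=1$. For $t>0$, let $\mathcal P_t$ be the partition into intervals obtained by joining $k$ and $k+1$ whenever $g_k<e^{-t}$. The ratio of $z_j-z_i$ to $\max_{i\le k<j}g_k$ lies in $[1,n]$, so
\[
\Phi(z)=-\int_0^\infty\sum_{I\in\mathcal P_t}w(I)\,dt+O(1).
\]
Every part of $\mathcal P_t$ is a singleton or a proper interval, and a proper interval occurs when $t<-\log\min_kg_k$. As $\min_kg_k\to0$, the function $\Phi$ therefore tends to $-\infty$ if the common sign is positive, and to $+\infty$ if it is negative. So $\Phi$ has a global extremum, at which
\begin{equation}\label{eq:crit}
\sum_{j\ne i}\frac{w_{ij}}{z_i-z_j}=0\qquad\text{for all }i .
\end{equation}
Let $N_{ij}=(h_{ij}-d_{ij})/(z_i-z_j)$ for $i\ne j$ and $N_{ii}=0$. This matrix is antisymmetric, and (\ref{eq:crit}) says that $Np=0$. Moreover
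\[
\sum_iz_i\xi_i(N\xi)_i=\sum_{i<j}(z_i-z_j)N_{ij}\xi_i\xi_j=\sum_{i<j}(h_{ij}-d_{ij})\xi_i\xi_j .
\]
Thus $Q(\xi)=\sum_{i<j}d_{ij}\xi_i\xi_j$, and Lemma \ref{lem:lyap} applies to the normalization (\ref{eq:norm}).
\end{proof}

Equations (\ref{eq:crit}) are known in particle physics as the scattering equations. For their real solutions see \citet{CMZ17}. Their solvability under positive interval sums is not new \citep{ABHY18,AHL21}; we have included a direct argument.

A natural choice of $d_{ij}$ is the weighted mean
\[
\bar h=H(p)\Big/\sum_{i<j}p_ip_j .
\]
Then $\sum_{i<j}w_{ij}=0$, and the form equals $-\frac12\bar h|\xi|^2$ on $T\Delta$. It is negative definite exactly when $H(p)>0$.

\begin{corollary}\label{cor:exact}
Suppose that $A$ has three strategies, or exactly one Hawk-Dove pair. Then an interior point $p$ is globally stable for some variant of $A$ if and only if $H(p)>0$.
\end{corollary}

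\begin{proof}
Global stability implies permanence, so necessity follows from Theorem \ref{thm:perm}. Let $H(p)>0$. If there is exactly one Hawk-Dove pair, number it $\{1,n\}$ and take $d_{ij}=\bar h$. All other $w_{ij}$ are negative, and no proper interval contains both $1$ and $n$.

If $n=3$, take the $d_{ij}$ close to $\bar h$, with $w_{12},w_{13},w_{23}$ nonzero and summing to zero. Two of them have the same sign. Give the number $2$ to the strategy shared by these two pairs.
\end{proof}

\subsection{Large random games}

The interval criterion allows $n!$ numberings, and in a large random game one of them succeeds. We use the model of \citet{May72}, with random interactions and a common level $\mu$ of self-regulation.

\begin{lemma}\label{lem:order}
Let $b_{ij}=b_{ji}$, $i<j$, be independent standard Gaussian variables, and let $\hat b_{ij}$ be $b_{ij}$ minus their average. With probability tending to one as $n\to\infty$, the strategies can be numbered so that $\hat b(I)>0$ for every proper interval $I$.
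\end{lemma}

\begin{theorem}[Large random games]\label{thm:random}
Let $A_\mu$ have independent $N(0,\frac12)$ off-diagonal entries, not depending on $\mu$, and diagonal entries $-\mu$. With probability tending to one as $n\to\infty$, the following statements are equivalent for every $\mu\in\mathbb{R}$ simultaneously.\\
(1) The point $\frac1n\one$ is globally stable for some variant of $A_\mu$.\\
(2) $\sum_{i<j}h_{ij}>0$; that is, the anti-zero-sum part of $A_\mu$ has negative trace.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:perm}, (1) implies (2). We have $h_{ij}=b_{ij}+2\mu$ with $b_{ij}=a_{ij}+a_{ji}$, so $h_{ij}-\bar h=\hat b_{ij}$ for every $\mu$. On the event of Lemma \ref{lem:order}, Proposition \ref{prop:interval} with $d_{ij}=\bar h$ shows that (2) implies (1).
\end{proof}

By the semicircle law, $A_\mu$ is a stable game only if $\mu$ is at least of order $\sqrt n$. The threshold for $\mu$ in Theorem \ref{thm:random} is a centered random variable of order $1/n$. At $\mu=0$, the probability that the anti-zero-sum part can be made globally stable by adding Rock-Paper-Scissors games tends to $\frac12$.

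\section{Conclusion}

We have determined which anti-zero-sum parts are compatible with coexistence when the zero-sum part is free. The equilibria of permanent variants fill exactly the interior region $\{H>0\}$, and some variant has a globally stable interior equilibrium exactly when there is a Hawk-Dove pair. The zero-sum parts we construct are adapted to the game and may be very large.

Two questions remain. We do not know whether, for $n\ge4$, every interior $p$ with $H(p)>0$ can be made globally stable in every game. Nor do we know how small the zero-sum part can be.

\appendix
\section{Appendix: Proof of Lemma \ref{lem:order}}

Throughout, set
\[
\Lambda=\log n,\quad L=\lceil\Lambda^{3/4}\rceil,\quad k=\lceil\sqrt n\,\Lambda^{2/3}\rceil,\quad r=\lceil n^{1/10}\rceil,\quad \ell=\lfloor n/r\rfloor .
\]

\subsection{Separating the row sums}

For a symmetric array $y$ with zero diagonal, let $\rho_i$ be its row sums and $T=\sum_{i<j}y_{ij}$. Let $y^\circ$ be its orthogonal projection onto the arrays with zero row sums. Explicitly,
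\[
y^\circ_{ij}=y_{ij}-\frac{\rho_i+\rho_j}{n-2}+\frac{2T}{(n-1)(n-2)}\qquad(i\ne j).
\]
For $|I|=s$ this gives
\begin{equation}\label{eq:proj}
y^\circ(I^c)=y^\circ(I)=y(I)-\frac{s-1}{n-2}\sum_{i\in I}\rho_i+\frac{s(s-1)T}{(n-1)(n-2)} .
\end{equation}
The orthogonal complement consists of the constants and the arrays $\beta_i+\beta_j$ with $\sum_i\beta_i=0$. The latter have squared norm $(n-2)|\beta|^2$. Hence we may realize $\hat b$ by independent standard Gaussian variables $g_{ij}$ and $c_i$ in such a way that
\begin{equation}\label{eq:split}
\hat b(I)=g^\circ(I)+\frac{s-1}{\sqrt{n-2}}\,C(I),\qquad C(I)=\sum_{i\in I}(c_i-\bar c),
\end{equation}
where $\bar c$ is the average of the $c_i$.

\subsection{Constructing the numbering}

We assign strategies to the positions $1,\dots,n$, arranged on a circle, by successive matchings as in \citet{AF92}. Two positions are \emph{near} if their circular distance is at most $L$. The first $k$ and the last $k$ positions are the \emph{end positions}.

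Cut $1,\dots,n$ into $r$ consecutive rows of length $\ell$ or $\ell+1$, the last row having length $\ell$. For $j\le\ell$, \emph{class} $j$ consists of the $j$th positions of the rows. Class $j$ is \emph{inner} if $k<j\le\ell-k$, and \emph{outer} otherwise. Each outer class contains exactly one end position. Fill the positions that belong to no class with fixed strategies, and divide the other strategies in advance into $\ell$ groups of size $r$.

At step $j=1,\dots,\ell$ we place group $j$ in class $j$. For a position $a$ in the class, let $W_a$ be the set of already filled positions near $a$. These $r$ sets are disjoint and have at most $2L$ elements each. If $L<j\le\ell-L$, then $W_a$ consists of the $L$ positions preceding $a$. A strategy $i$ of the group is \emph{admissible} for $a$ if $g_{ii'}\ge1$ for every strategy $i'$ placed in $W_a$. If $a$ is an end position, we require also $c_i\in[-2,-1]$. Choose an admissible perfect matching uniformly at random. If there is none, choose a uniformly random bijection.

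None of the variables examined at step $j$ has been examined before. The $r^2$ admissibility events are independent, and each has probability at least $\theta=e^{-O(L)}=n^{-o(1)}$. By Hall's theorem, the probability that there is no admissible perfect matching is at most
\[
\sum_{i=1}^r\binom ri\binom r{i-1}(1-\theta)^{i(r-i+1)}\le\exp(-n^{1/20})
\]
for large $n$. So all steps succeed with probability tending to one.

From now on, $g$ and $c$ are indexed by positions. When all steps succeed, $g_{uv}\ge1$ for all near pairs, and $c_u\in[-2,-1]$ at all end positions. Let \emph{block} $j$ consist of the variables examined at step $j$. These are the $g_{uv}$ with $v$ in class $j$ and $u\in\bigcup_aW_a$, together with the $c_v$ if the class is outer. The conditional law of a block given the earlier steps does not depend on those steps. So the blocks are independent. The variables outside the blocks are independent standard Gaussians, independent of the blocks.

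In an inner block, symmetry gives, for $u\in W_a$,
\begin{equation}\label{eq:means}
\mathbb{E}g_{ua}=\kappa,\qquad \mathbb{E}g_{uv}=-\frac{\kappa}{r-1}\quad\text{for the other $v$ in the class},
\end{equation}
where $\kappa\ge1-o(1)$. Indeed, the sum of $g_{uv}$ over the class does not depend on the matching and has mean zero. Similarly, in an outer class with $L<j\le\ell-L$, the $r-1$ positions other than the end position are exchangeable. At each of them
\begin{equation}\label{eq:cmeans}
0\le\mathbb{E}c_v\le\frac3{r-1}.
\end{equation}

\subsection{Estimates on arcs}

There are at most $n^2$ circular arcs. By sub-Gaussian tail bounds and a union bound, the estimates below hold for all arcs simultaneously, with probability tending to one. The same is true of the following bounds, which do not depend on the numbering:
\[
\max_u|\rho_u|=O(\sqrt{n\Lambda}),\quad T=O(n\sqrt\Lambda),\quad \max_u|c_u|=O(\sqrt\Lambda),\quad \bar c=O(\sqrt{\Lambda/n}).
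\]
Here $\rho_u$ and $T$ refer to $g$.

Consider a sum of block entries of $g$ with deterministic coefficients in $[0,2]$. The contribution of one block is bounded by twice the sum of the absolute values of at most $2Lr^2$ standard Gaussians. It therefore has sub-Gaussian norm $O(Lr^2)$, and the sum differs from its mean by $O(Lr^2\sqrt{\ell\Lambda})$. The outer blocks contribute $O(kLr^2)$ to the mean. Both quantities are $O(n^{0.8})=o(\ell)$. Up to this error, such a sum can be evaluated from (\ref{eq:means}).

Let $J$ be an arc of length $s\le n/2$, and put $f(s)=(s-1)\min(s,L)$. We claim that
\begin{equation}\label{eq:gain}
g(J)\ge\tfrac13f(s).
\end{equation}
Entries outside the blocks occur in $J$ only if $s>L+1$, and their sum is $O(s\sqrt\Lambda)=o(f(s))$. If $s\le\ell/2$, the block entries in $J$ are exactly the near pairs. There are at least $f(s)/2$ of these, so (\ref{eq:gain}) holds. If $s>\ell/2$, then $J$ contains $(1-o(1))Ls$ near pairs from inner blocks. Each $u\in J$ lies in $W_a$ for at most $L$ positions $a$ of inner classes, and each class has at most $(\frac12+o(1))r$ positions in $J$. By (\ref{eq:means}), the inner blocks contribute at least $(\frac12-o(1))\kappa Ls$ to the mean. Again (\ref{eq:gain}) holds.

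In each inner block, the means (\ref{eq:means}) sum to zero over $v$ for fixed $u$, and over $u$ for fixed $v$. Hence $\sum_{u\in J}\rho_u=O(n\sqrt\Lambda)$. This sum is also $O(s\sqrt{n\Lambda})$. So the last two terms in (\ref{eq:proj}) are $o(f(s))$, and
\begin{equation}\label{eq:gain0}
g^\circ(J)\ge\tfrac14f(s)\qquad(1\le s\le n/2).
\end{equation}

Next we estimate $C(J)$ for an arc of any length $s$. The positions outside the outer classes, together with the term $s\bar c$, contribute $O(\sqrt{n\Lambda})=o(k)$. The non-end positions in the first and last $L$ classes contribute $O(Lr\sqrt\Lambda)=o(k)$. The non-end positions in the other outer classes contribute their mean, up to an error $O(r\sqrt{k\Lambda})=o(k)$. By (\ref{eq:cmeans}), this mean lies between $0$ and $6k(s/\ell+1)/(r-1)$. Each end position contributes a value in $[-2,-1]$. It follows that
\begin{equation}\label{eq:C}
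|C(J)|=O\big(\min(s\sqrt\Lambda,\,k)\big).
\end{equation}
It follows also that
\begin{equation}\label{eq:ends}
C(J)<0\quad\text{if $J$ is an initial or final segment with }1\le s\le n/100 .
\end{equation}
Indeed, for $s\le k$ every term of $C(J)$ is negative, and for $k<s\le n/100$ we have $C(J)\le-k+0.06\,k+o(k)$.

\subsection{Completion of the proof}

Let $I$ be a proper interval of length $s$. By (\ref{eq:C}), the second term in (\ref{eq:split}) is
\[
O\Big((s-1)\min\big(s\sqrt{\Lambda/n},\,\Lambda^{2/3}\big)\Big)=o(f(s)).
\]
If $s\le n/2$, then $\hat b(I)>0$ by (\ref{eq:gain0}). If $n/2<s\le0.99n$, then $I^c$ is an arc of length between $n/100$ and $n/2$. So $g^\circ(I)=g^\circ(I^c)$ is at least a positive constant times $Ln$, and again $\hat b(I)>0$. Finally, let $s>0.99n$. Then $g^\circ(I)=g^\circ(I^c)\ge0$ by (\ref{eq:gain0}). The set $I^c$ is nonempty and is the union of an initial and a final segment, so $C(I)=-C(I^c)>0$ by (\ref{eq:ends}). Thus $\hat b(I)>0$ in all cases. \qed

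\begin{thebibliography}{99}\small

\bibitem[Alon and F\"uredi(1992)]{AF92} Alon, N., F\"uredi, Z., 1992. Spanning subgraphs of random graphs. Graphs and Combinatorics 8, 91--94.

\bibitem[Amann and Hofbauer(1985)]{AH85} Amann, E., Hofbauer, J., 1985. Permanence in Lotka-Volterra and replicator equations. In: Lotka-Volterra Approach to Cooperation and Competition in Dynamic Systems. Akademie-Verlag, Berlin.

\bibitem[Arkani-Hamed et al.(2018)]{ABHY18} Arkani-Hamed, N., Bai, Y., He, S., Yan, G., 2018. Scattering forms and the positive geometry of kinematics, color and the worldsheet. Journal of High Energy Physics 05, 096.

\bibitem[Arkani-Hamed et al.(2021)]{AHL21} Arkani-Hamed, N., He, S., Lam, T., 2021. Stringy canonical forms. Journal of High Energy Physics 02, 069.

\bibitem[Barab\'as et al.(2016)]{BMA16} Barab\'as, G., Michalska-Smith, M.J., Allesina, S., 2016. The effect of intra- and interspecific competition on coexistence in multispecies communities. American Naturalist 188, E1--E12.

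\bibitem[Cachazo et al.(2017)]{CMZ17} Cachazo, F., Mizera, S., Zhang, G., 2017. Scattering equations: real solutions and particles on a line. Journal of High Energy Physics 03, 151.

\bibitem[Crauel et al.(2007)]{CDI07} Crauel, H., Damm, T., Ilchmann, A., 2007. Stabilization of linear systems by rotation. Journal of Differential Equations 234, 412--438.

\bibitem[Godoy et al.(2017)]{G17} Godoy, O., Stouffer, D.B., Kraft, N.J.B., Levine, J.M., 2017. Intransitivity is infrequent and fails to promote annual plant coexistence without pairwise niche differences. Ecology 98, 1193--1200.

\bibitem[Goh(1977)]{Goh77} Goh, B.S., 1977. Global stability in many-species systems. American Naturalist 111, 135--143.

\bibitem[Hofbauer and Sandholm(2009)]{HSa09} Hofbauer, J., Sandholm, W.H., 2009. Stable games and their dynamics. Journal of Economic Theory 144, 1665--1693.

\bibitem[Hofbauer and Sigmund(1998)]{HS98} Hofbauer, J., Sigmund, K., 1998. Evolutionary Games and Population Dynamics. Cambridge University Press.

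\bibitem[Hwang and Rey-Bellet(2011)]{HR11} Hwang, S.-H., Rey-Bellet, L., 2011. Decompositions of two player games: potential, zero-sum, and stable games. arXiv:1106.3552.

\bibitem[Jansen(1987)]{J87} Jansen, W., 1987. A permanence theorem for replicator and Lotka-Volterra systems. Journal of Mathematical Biology 25, 411--422.

\bibitem[Legacci et al.(2024)]{LMP24} Legacci, D., Mertikopoulos, P., Pradelski, B., 2024. A geometric decomposition of finite games: convergence vs.\ recurrence under exponential weights. arXiv:2405.07224.

\bibitem[Leli\`evre et al.(2013)]{LNP13} Leli\`evre, T., Nier, F., Pavliotis, G.A., 2013. Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. Journal of Statistical Physics 152, 237--274.

\bibitem[May(1972)]{May72} May, R.M., 1972. Will a large complex system be stable? Nature 238, 413--414.

\bibitem[Zeeman(1980)]{Z80} Zeeman, E.C., 1980. Population dynamics from game theory. In: Global Theory of Dynamical Systems, Lecture Notes in Mathematics 819. Springer, 471--497.

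\end{thebibliography}

\end{document}
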